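\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\e{{\rm e}}
\def\osc{{\rm osc}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fct}[thm]{Fact}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Constant-distortion dimension reduction in $L_1$\\ for piecewise polynomial densities on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson--Lindenstrauss lemma fails for general subsets of $L_1$. We ask whether it fails
for mixture distributions with a bounded number of components. We show that any $m$ densities
on the real line, each consisting of $n$ polynomial pieces of degree at most $d$, embed into
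$\ell_1^k$ with $k=2^{{\rm poly}(n,d)}\ln m$ and with distortion bounded by an absolute constant.

The embedding is a nonlinear random projection, and it has to be nonlinear: linear maps of
constant distortion need dimension $m^{\Omega(1)}$ even for uniform distributions on intervals.
An exponential dependence on $n$ is also necessary. Finally, the distortion cannot be taken
close to $1$. Every fixed distortion below $2$ needs dimension $m^{\Omega(1)}$, already for
mixtures of three uniform distributions.
\end{abstract}

\section{Introduction}

Let ${\cal P}_{n,d}$ be the set of functions on $\R$ that are sums of at most $n$ pieces, where a
piece is a polynomial of degree at most $d$ on a bounded interval and is zero elsewhere. The
endpoints of these intervals are the \emph{breakpoints}. Histograms, piecewise linear densities
and Epanechnikov kernel estimates are all of this form.

Take a family ${\cal F}\subseteq{\cal P}_{n,d}$ of $m$ densities. Mahalanabis and
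\v{S}tefankovi\v{c}~\cite{MS08} replace each member of ${\cal F}$ by $O(\eps^{-2}\ln m)$ integrals
against Cauchy motion, and recover all the $L_1$-distances from these numbers with relative
error $\eps$. As in Indyk's method~\cite{I06}, the recovery uses an estimator that is not a norm.
They settle for this because the Johnson--Lindenstrauss lemma~\cite{JL84} has no analogue for
general subsets of $L_1$. But ${\cal F}$ is not a general subset, since each of its members is
described by $O(n(d+1))$ numbers. Is true dimension reduction possible for ${\cal F}$?

A map $\Phi:{\cal F}\to\ell_1^k$ has \emph{distortion at most $\alpha$} if, after rescaling,
\begin{equation}\label{dist}
\|f-g\|_1/\alpha\le\|\Phi(f)-\Phi(g)\|_1\le\|f-g\|_1\qquad\mbox{for all }f,g\in{\cal F}.
\end{equation}
We prove that there is an absolute constant $\alpha_0$ such that every ${\cal F}$ as above has an
embedding of distortion at most $\alpha_0$ in dimension $k=2^{{\rm poly}(n,d)}\ln m$
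(Theorem~\ref{main}). Nothing is assumed about the positions, lengths or heights of the pieces.
For fixed $n$ and $d$ the order $\ln m$ is optimal, by the volume bound for $m$ densities with
disjoint supports.

We also show that $\alpha_0$ cannot be less than $2$, that the map cannot be linear, and that the
factor in front of $\ln m$ must be at least exponential in $n$ (Theorem~\ref{lower}). Thus for
fixed $n\ge3$ and $d$ the required dimension drops from polynomial to logarithmic in $m$ as the
distortion rises from below $2$ to $\alpha_0$. These results concern the dimension only. We make
no claim about running time.

For general $m$-point subsets of $L_1$, distortion $\alpha$ can require dimension
$m^{\Omega(1/\alpha^2)}$ \cite{BC05,LN04}. In dimension $O(\ln m)$ one gets distortion
$O(\sqrt{\ln m})$ by passing through Euclidean space~\cite{CNR24}. The closest earlier work
concerns special classes of subsets. Charikar and Sahai~\cite{CS02} treated sparse vectors, and
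obtained constant distortion in polylogarithmic dimension for trees, circular-decomposable metrics
and $K_{2,3}$-free graphs. Lee, de Mesmay and Moharrami~\cite{LMM11} reached distortion $1+\eps$
in dimension $O_\eps(\ln m)$ for trees. For series-parallel graphs the answer is
$m^{\Theta(1/\alpha^2)}$~\cite{BKL07}. Other results preserve only a snowflake of a doubling
metric~\cite{GK09}, or a limited range of distances~\cite{BG14}.

These results do not cover ${\cal P}_{n,d}$. Even ${\cal P}_{1,0}$ is not doubling and spans an
infinite-dimensional space, and the bad example of~\cite{BC05} lies in ${\cal P}_{O(\ln m),0}$.
We know of no earlier embedding for these families, even for fixed $n$ and $d$, with dimension
$O(\ln m)$ and distortion independent of~$m$.

The paper is organized as follows. Section~\ref{s:lower} proves the lower bounds.
Section~\ref{s:noise} introduces a monotone random perturbation of the sum of a vector, and
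Section~\ref{s:gate} turns it into a gate. In Section~\ref{s:main} we integrate a function along a
random tree of intervals, with a gate in place of each addition, and show that this gives the
embedding. Four technical proofs are in the appendix.

\section{Obstructions to dimension reduction}\label{s:lower}

From now on $\|\cdot\|$ is the norm of $L_1$ or $\ell_1$. The letters $c$ and $C$ denote positive
absolute constants, which may change from line to line.

\begin{thm}\label{lower}
For every integer $t\ge1$ there are families of densities ${\cal F}_1,{\cal F}_2,{\cal F}_3$ with the
following properties, for all $k\ge3$.
\begin{itemize}
\item[(a)] ${\cal F}_1\subseteq{\cal P}_{1,0}$ has at most $2^{t+1}$ members. If a linear map embeds it
into $\ell_1^k$ with distortion $\alpha$, then $\ln k\ge t/(2\e\alpha)^2$.
\item[(b)] ${\cal F}_2\subseteq{\cal P}_{3,0}$ has at most $2^{t+1}$ members. If it embeds into $\ell_1^k$
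with distortion $\alpha<2$, then $\ln k\ge t(2/\alpha-1)^2/\e^2$.
\item[(c)] ${\cal F}_3\subseteq{\cal P}_{2t+3,0}$ has at most $2\cdot4^t$ members. If it embeds into
$\ell_1^k$ with distortion $\alpha$, then $\ln k\ge t/(\e\alpha)^2$.
\end{itemize}
\end{thm}

All three parts use the uniform convexity argument of Lee and Naor~\cite{LN04}, in the form below.
Part (c) is the theorem of Brinkman and Charikar~\cite{BC05}, to which we add only the count of
pieces. For general subsets of $L_1$ the failure of linear maps was shown in~\cite{CS02}.

\begin{lem}\label{tree}
Let $k\ge3$. Label the vertices of a complete binary tree of depth $t$ by points of the unit ball
of $\ell_1^k$. Suppose that each inner label is the average of the labels of its two children and is
at distance at least $\eta$ from them. Then $\ln k\ge t\eta^2/\e^2$.
\end{lem}

\begin{proof}
For $p=1+1/\ln k$ we have $\|x\|_p\le\|x\|\le\e\|x\|_p$. For $1<p\le2$ it is known~\cite{BCL94} that
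$\frac12(\|x+y\|_p^2+\|x-y\|_p^2)\ge\|x\|_p^2+(p-1)\|y\|_p^2$. Hence the average of $\|\cdot\|_p^2$
grows by at least $\eta^2/(\e^2\ln k)$ from each level of the tree to the next. It never exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\Phi$ satisfy \eqref{dist}. In (a) and (b) the tree consists of the dyadic intervals
$J\subseteq[0,1]$ of length at least $2^{-t}$.

(a) Take the uniform densities $u_J$, and label $J$ by $\Phi(u_J-u_{[0,1]})/2$.
Lemma~\ref{tree} applies with $\eta=1/(2\alpha)$.

(b) Take $f_x=1_{[x,x+1]}$ for the multiples $x$ of $2^{-t}$ in $[0,1]$. For every inner vertex
$J=[x,x+2r]$ take also
$$g_J=1_{[x,x+r]}+1_{[x+2r,x+1]}+1_{[x+1+r,x+1+2r]}.$$
This density is at distance $2r$ from $f_x$ and from $f_{x+2r}$, and at distance $4r$ from $f_{x+r}$.
So $\Phi(f_{x+r})$ is at distance at least $4r/\alpha-2r$ from the midpoint of $\Phi(f_x)$ and
$\Phi(f_{x+2r})$. Label $[x,y]$ by $(\Phi(f_y)-\Phi(f_x))/(2(y-x))$. Lemma~\ref{tree} applies with
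$\eta=2/\alpha-1$.

(c) For $E\subseteq[0,1]$ let $f_E$ be the indicator of $E\cup(1+([0,1]\setminus E))$. Start from
the pair $(\emptyset,[0,1])$. A pair $(E,J)$ may be split into $(E,J_1)$ and $(E\cup J_1,J_2)$, where
$J_1,J_2$ are the halves of $J$ in either order. Take $f_E$ and $f_{E\cup J}$ for all pairs reachable
by at most $t$ splits. The sets $E$ and $E\cup J$ are unions of at most $t+1$ intervals, which gives
the number of pieces.

Label $(E,J)$ by $(\Phi(f_{E\cup J})-\Phi(f_E))/(2|J|)$. Since
$\|f_{E\cup J_1}-f_{E\cup J_2}\|=2|J|$, we can order the halves so that $\Phi(f_{E\cup J_1})$ is at
distance at least $|J|/\alpha$ from the midpoint of $\Phi(f_E)$ and $\Phi(f_{E\cup J})$. Always
splitting in this order gives a tree with $\eta=1/\alpha$.
\end{proof}

\section{Monotone noise}\label{s:noise}

For $z\in\R^b$ let $S(z)=z_1+\dots+z_b$. A function on $\R^b$ is \emph{monotone} if it is
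nondecreasing in each coordinate. When we compare two inputs, the quantities belonging to the
second one carry a prime, and $\Delta$ denotes the difference. For example, $\Delta z=z-z'$.

Let $W$ be a random monotone function with $\E W=\mu S$ for a constant $\mu$. Then
\begin{equation}\label{CT}
\E|W(z)-W(z')|\le\E[W(z\vee z')-W(z\wedge z')]=\mu\|\Delta z\|,
\end{equation}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This is the observation of
Crandall and Tartar~\cite{CT80} that maps preserving order and mass are $L_1$-contractions. It lets
us compose many random functions without losing a constant factor each time. The next lemma, proved
in the appendix, gives noise of amplitude about $r$ that is compatible with monotonicity and yet
reacts to changes of $z$ in every direction.

\begin{lem}\label{noise}
Let $b\ge2$ and $A\ge3200$. There is a random function $U:\R^b\times[0,\infty)\to\R$, with $U(z,0)=0$
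and $\E U(z,r)=0$, that has the following properties. Write $X=U(z,r)-U(z',r')$.
\begin{itemize}
\item[(i)] $U$ is $bA$-Lipschitz in $z$ and $\frac16$-Lipschitz in $r$, and
$z\mapsto S(z)/12+U(z,r)$ is monotone.
\item[(ii)] $\E|X|\ge c\min\{\|\Delta z\|,\max(r,r')\}$.
\item[(iii)] If $\lambda>0$, $\|\Delta z\|\le\lambda$, $|\Delta r|\le\lambda$ and
$\max(r,r')\ge600\lambda$, then
$$\E(|X|-\lambda)_+\ge c\|\Delta z\|-16\lambda/A.$$
\end{itemize}
\end{lem}

It is essential that $c$ does not depend on $b$. Part (iii) says that when the amplitude is large,
a small change of $z$ shows up as a rare large jump. Jumps from different sources are then
unlikely to cancel.

\section{Gates}\label{s:gate}

A gate receives the masses $z\in\R^b$ of a function on $b$ consecutive intervals. It also receives
the masses $p$ and $q$ predicted by the polynomials that the function follows further to the left
and further to the right. Roughly, if $z$ just switches from $p$ to $q$, the gate returns $S(z)$.
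Otherwise it sets part of $z$ aside and adds noise to the sum of the rest. Fix $a\ge1$, $b\ge3$ and
$A\ge3200$.

\begin{dfn}
A \emph{frame} consists of a box $B=\R\times\prod_{1<i<b}[B_i^-,B_i^+]\times\R$ and two vectors
$p,q\in B$. A vector $y$ is a \emph{step at $j$} if $y_i=p_i$ for $i<j$ and $y_i=q_i$ for $i>j$.
For two frames let $\eps_i$ be the largest of $|\Delta p_i|$, $|\Delta q_i|$ and, if $1<i<b$,
$|\Delta B_i^\pm|$. Their \emph{discrepancy} is $\eps=\sum_i\eps_i$.
\end{dfn}

Let $\osc(u)=\|u\|-|S(u)|=2\min(\|u_+\|,\|u_-\|)$. This function is $2$-Lipschitz, and it does not
increase when coordinates are deleted. Put $\kappa_1=0$ and $\kappa_j=\osc((q_i-p_i)_{i>j})$ for
$j\ge2$. The amplitude of the noise will be
\begin{equation}\label{rho}
\rho=\min_{1\le j\le b}\Big(\sum_{i<j}|z_i-p_i|+\sum_{i>j}|z_i-q_i|+\kappa_j\Big).
\end{equation}
For two inputs, each with its own frame, we have
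\begin{equation}\label{drho}
|\Delta\rho|\le\|\Delta z\|+5\eps.
\end{equation}

Projections onto boxes are taken coordinatewise. Let $w$ be the projection of $z$ onto $B$. For
$x\ge\rho$ let $Y(x)$ be the set of steps $y\in B$ with $\|y-w\|\le x$. This set is nonempty, by
\eqref{rho}. Let $B(x)\subseteq B$ be the smallest box containing $Y(x)$, and let $\pi_x$ be the
projection onto it. Define
$$\bar z=\frac1a\int_0^a\pi_{2\rho\e^t}(z)\,{\rm d}t,\qquad R=z-\bar z,\qquad V=S(\bar z)+U(z,\rho).$$
The gate outputs the \emph{value} $V$ and the \emph{residual} $R$. Only $V$ is random. Note that
$\|\bar z-w\|\le\rho$, and that $\bar z=w$ whenever $z$ is a step. We call the gate \emph{idle} if
$\rho=0$ and $R=0$, and \emph{active} otherwise. An idle gate has $V=S(z)$.

The averaging over $t$ makes the splitting of $z$ into $\bar z$ and $R$ nearly isometric. The proof
is in the appendix.

\begin{lem}\label{clip}
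$\|\Delta\bar z\|+\|\Delta R\|\le(1+8/a)\|\Delta z\|+42\eps$.
\end{lem}

\begin{lem}\label{gate}
For two inputs evaluated with the same noise,
\begin{align}
|\Delta V|+\tfrac12\|\Delta R\|&\le CbA\,(\|\Delta z\|+\eps),\label{g1}\\
\E|\Delta V|+\tfrac12\|\Delta R\|&\le(1+8/a)\|\Delta z\|+43\eps.\label{g2}
\end{align}
\end{lem}

\begin{proof}
Inequality \eqref{g1} follows from Lemma~\ref{noise}(i), \eqref{drho} and Lemma~\ref{clip}.
For a fixed frame, $W(z)=S(z)/4+U(z,\rho(z))$ is monotone, because $\frac1{12}+\frac16=\frac14$.
Changing the frame changes $W$ by at most $\eps$. So \eqref{CT} gives
$\E|\Delta W|\le\frac14(\|\Delta\bar z\|+\|\Delta R\|)+\eps$. Since
$V=W+\frac34S(\bar z)-\frac14S(R)$, we get
$\E|\Delta V|\le\|\Delta\bar z\|+\frac12\|\Delta R\|+\eps$. Now apply Lemma~\ref{clip}.
\end{proof}

\section{Piecewise polynomial functions}\label{s:main}

\begin{thm}\label{main}
There is an absolute constant $\alpha_0$ with the following property. Let
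${\cal F}\subseteq{\cal P}_{n,d}$ have $m\ge2$ members and let $0<\delta<1$. Then there is a random map
${\cal F}\to\ell_1^k$, with
$$k\le\exp\big(Cn^{11}(d+1)^6\big)\ln(m/\delta),$$
whose distortion is at most $\alpha_0$ with probability at least $1-\delta$.
\end{thm}

We have not tried to optimize the exponent. The parameters are
$$s=4n,\qquad\gamma=100(d+1)^2,\qquad a=12s^3\gamma,\qquad A=2^{C_0a},\qquad b=A^{3as^2},$$
where $C_0$ is a sufficiently large absolute integer. The theorem follows from an embedding into
sparse vectors.

\begin{pro}\label{sparse}
For every finite ${\cal F}\subseteq{\cal P}_{n,d}$ there is a random map $\Phi:{\cal F}\to\ell_1$ such that
for all $f,g\in{\cal F}$:
\begin{itemize}
\item[(i)] almost surely $\Phi(f)-\Phi(g)$ has at most $ab+2$ nonzero coordinates;
\item[(ii)] almost surely $\|\Phi(f)-\Phi(g)\|\le(CbA)^a\|f-g\|$;
\item[(iii)] $c\|f-g\|\le\E\|\Phi(f)-\Phi(g)\|\le C\|f-g\|$.
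\end{itemize}
\end{pro}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $K=ab+2$. Let $\xi_i$ be independent, equal to $K$ or $-K$ with probability $1/(2K)$ each, and
equal to $0$ otherwise. For a vector $u$ with at most $K$ nonzero coordinates,
$\|u\|/\e\le\E|\sum\xi_iu_i|\le\|u\|$. The lower bound comes from the event that exactly one $\xi_i$
on the support of $u$ is nonzero. Hence $\Psi(f)=\sum_i\xi_i\Phi(f)_i$ satisfies
\begin{equation}\label{psi}
c\|f-g\|\le\E|\Psi(f)-\Psi(g)|\le C\|f-g\|,\qquad|\Psi(f)-\Psi(g)|\le\Lambda\|f-g\|,
\end{equation}
where $\Lambda=K(CbA)^a$. Here $\ln\Lambda=O(a^3s^2)=O(n^{11}(d+1)^6)$.

Map $f$ to $\frac1k(\Psi_1(f),\dots,\Psi_k(f))$, using $k=O(\Lambda\ln(m/\delta))$ independent copies
of $\Psi$. By the Chernoff bound and the union bound, with probability at least $1-\delta$ every
distance in the image is within a factor $2$ of its expectation.
\end{proof}

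The rest of this section proves Proposition~\ref{sparse}. We use two standard estimates.

\begin{fct}\label{poly}
Let $J$ be a bounded interval and $P$ a polynomial of degree at most $d$.
\begin{itemize}
\item[(i)] If $J$ is cut into $t\ge\gamma$ equal parts $J_1,\dots,J_t$, then
$|J|\max_J|P|\le\gamma\sum_{1<i<t}|\int_{J_i}P|$. In particular $|J|\max_J|P|\le\gamma\int_J|P|$.
\item[(ii)] Let $I$ be an interval adjacent to $J$ with $|J|=\gamma|I|$. If $P$ is the orthogonal
projection of $h\in L_2(J)$ onto the polynomials of degree at most $d$, then $\int_I|P|\le\int_J|h|$.
\end{itemize}
\end{fct}

\begin{proof}
(i) Markov's inequality says that $\max_J|P'|\le2d^2\max_J|P|/|J|$. So $|P|\ge\frac12\max_J|P|$ on a
subinterval of length $|J|/(4(d+1)^2)$. That subinterval contains at least $t/(8(d+1)^2)$ of the
parts with $1<i<t$.

(ii) Rescale so that $J=[-1,1]$ and $I=[1,1+2/\gamma]$. The $j$-th Legendre polynomial, $j\le d$, is
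bounded by $1$ on $J$ and by $(x+\sqrt{x^2-1})^j\le\e$ on $I$. Hence
$|P|\le\e\sum_{j\le d}(j+\frac12)\int_J|h|$ on $I$. Integrate over $I$.
\end{proof}

\subsection*{The projection}

Choose integers $\ell_0<\ell_1$ such that all distances between distinct breakpoints occurring in
${\cal F}$ lie in $[Ab^{\ell_0+1},b^{\ell_1}]$. The construction depends on ${\cal F}$ only through
these two integers. Let $\theta$ be uniform in $[0,1]$, put $\omega_\ell=b^{\ell+\theta}$, and let
$\zeta$ be uniform in $[0,\omega_{\ell_1})$. For $\ell_0\le\ell\le\ell_1$, the \emph{cells of level
$\ell$} are the intervals $\zeta+\omega_\ell[j,j+1)$, $j\in{\mathbb Z}$. They form the \emph{grid}.
Almost surely no breakpoint is an endpoint of a cell, and we assume this.

A cell $I$ of level above $\ell_0$ has children $I_1,\dots,I_b$, from left to right. Its
\emph{windows} $I^-$ and $I^+$ are the intervals of length $\gamma|I|$ adjacent to it on the left and
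on the right. Given $f$, let $P$ and $Q$ be the orthogonal projections of $f$ onto the polynomials
of degree at most $d$, in $L_2(I^-)$ and $L_2(I^+)$ respectively. The frame of $I$ is
$$p_i=\int_{I_i}P,\qquad q_i=\int_{I_i}Q,\qquad B_i^-=\int_{I_i}\min(P,Q),\qquad B_i^+=\int_{I_i}\max(P,Q).$$
Put $V(I)=\int_If$ for the cells of level $\ell_0$. Every higher cell $I$ has a gate with its own
independent noise. It receives $z=(V(I_1),\dots,V(I_b))$ and outputs $V(I)$ and $R(I)$. The
coordinates of $\Phi(f)$ are the values $V(I)$ of the cells of level $\ell_1$, together with the
coordinates of all the vectors $\frac12R(I)$.

Fix distinct $f,g\in{\cal F}$. Let $h=f-g$ and $D=\|h\|$. Let $T$ be the set of breakpoints of $f$
and $g$, so that $|T|\le s$. Primes now refer to $g$. By Fact~\ref{poly}(ii), the discrepancy of the
two frames of $I$ satisfies
\begin{equation}\label{eps}
\eps(I)\le\int_{I^-\cup I^+}|h|\le D.
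\end{equation}
Two points of $T$ are \emph{$\ell$-close} if their distance is at most $(2\gamma+1)\omega_\ell$. A cell
is \emph{special} if it meets $T$. A cell of level $\ell$ is \emph{clean} if it is not special and
does not lie between two $\ell$-close points. The following lemma, proved in the appendix, is the
reason why the number of levels plays no role.

\begin{lem}\label{count}
A clean cell $I$ has $V(I)=\int_If$ and $V'(I)=\int_Ig$, and its gate, if it has one, is idle for both
functions. Whatever the noise, at most $a$ gates are active for $f$ or for $g$.
\end{lem}

Call the grid \emph{good} if for all $t<t'$ in $T$ and every level $\ell$, either
$t'-t\ge A\omega_\ell$, or the interval $[t-A(t'-t),\,t'+A(t'-t)]$ lies in a single cell of level
$\ell$. For a pair at distance $r$, the probability that this fails at some level is at most
$$\frac1{\ln b}\int_{r/A}^\infty\min\Big(1,\frac{(2A+1)r}{\omega}\Big)\frac{{\rm d}\omega}{\omega}
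\le\frac{3\ln A}{\ln b}=\frac1{as^2}.$$
So the grid is good with probability at least $1-1/(2a)$.

In a good grid, points of $T$ in different cells of level $\ell$ are at least $A\omega_\ell$ apart.
Therefore $T$ lies in one cell of level $\ell_1$, all non-special cells are clean, and the windows
of special cells miss $T$. Between consecutive points of $T$ the function $h$ is a polynomial, so
Fact~\ref{poly}(i) gives
\begin{equation}\label{small}
\int_J|h|\le\gamma D/A\qquad\mbox{if the cell $J$ is non-special or has level }\ell_0.
\end{equation}
Each window consists of $\gamma$ cells. Hence in a good grid
\begin{equation}\label{eps2}
\eps(I)\le2\gamma^2D/A\qquad\mbox{for every special cell $I$ that has a gate.}
\end{equation}

\subsection*{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{sparse}, except for the lower bound in (iii)]
At most two cells of level $\ell_1$ meet the convex hull of $T$, and outside them all values and
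residuals vanish. With Lemma~\ref{count} this proves (i).

Fix the grid. Process the finitely many gates inside these cells one at a time, in order of
increasing level, drawing the noise of each gate when it is reached. The \emph{frontier} consists of
the cells whose value is known and whose parent has not been processed. Let
$$N=\sum_{J\ {\rm in\ the\ frontier}}|\Delta V(J)|+\frac12\sum_{I\ {\rm processed}}\|\Delta R(I)\|.$$
Initially $N\le D$. The final value is $N_{\rm end}=\|\Phi(f)-\Phi(g)\|$. A gate that is idle for
both functions does not increase $N$. Each of the at most $a$ other gates multiplies $N+D$ by at
most $CbA$, by \eqref{g1} and \eqref{eps}. This proves (ii).

Let $\eps^*$ be the largest discrepancy at a cell that is not clean. Let $\nu$ count the gates
processed so far that are active for $f$ or for $g$. Whether a gate is active is known before its
noise is drawn. So by \eqref{g2}, the process $(1+8/a)^{-\nu}(N+6a\eps^*)$ is a supermartingale.
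Since $\nu\le a$, the expectation of $N_{\rm end}$ given the grid is at most $\e^8(D+6a\eps^*)$.
By \eqref{eps} and \eqref{eps2}, $\E\eps^*\le D/(2a)+2\gamma^2D/A\le D/a$. Hence
$\E N_{\rm end}\le CD$.
\end{proof}

\subsection*{The lower bound}

Fix a good grid. Call a quantity \emph{negligible} if it is at most $2^{O(a)}D/\sqrt A$. This implied
constant, and all constants in this subsection, are independent of $C_0$. Since $s,\gamma\le a$,
multiplying by $s$ or $\gamma$ keeps a quantity negligible. By taking $C_0$ large we can make a
negligible quantity smaller than any given constant multiple of $D$.

For a special cell $I$ with a gate, write $\|\Delta z\|=\sigma(I)+\varphi(I)$. Here $\sigma(I)$ is the
contribution of the special children and $\varphi(I)$ is the contribution of the others. The latter
children are clean, so $\varphi(I)$ does not depend on the noise. Call $I$ \emph{branching} if it has
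at least two special children. There are fewer than $s$ branching cells. We claim that
\begin{equation}\label{phi}
\sum_{I\ {\rm special}}\varphi(I)\ge D/2,\qquad
\sum_{I\ {\rm special,\ not\ branching}}\varphi(I)\le2\gamma D/A.
\end{equation}
The non-special children of special cells, together with the special cells of level $\ell_0$,
partition the top cell containing $T$. At most $s(d+1)$ of them contain a point of $T$ or a sign
change of $h$. So \eqref{small} gives the first inequality. For the second, let $t<t'$ be consecutive
points of $T$. If a non-branching special cell has a child inside $(t,t')$, then it contains exactly
one of $t,t'$, and so its length is at most $(t'-t)/A$. Such children therefore cover at most a $2/A$
fraction of $(t,t')$, and Fact~\ref{poly}(i) applies.

Let $X(I)=U(z,\rho)-U(z',\rho')$ be the difference of the noise terms at $I$. Then
$\Delta V(I)=S(\Delta\bar z)+X(I)$. The next lemma is proved in the appendix. It says that the
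difference arriving at a gate is passed up, or is set aside in the residual, or causes a rare large
jump. The coefficient of $\sigma(I)$ is exactly $1$, so each part of $h$ loses a constant factor
only once.

\begin{lem}\label{branch}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $I$ be a branching
cell of a good grid, and fix the noise of all earlier gates. If
$\|\Delta z\|+5D\le\lambda\le500^aD$, then, up to a negligible additive term,
\begin{equation}\label{key}
\sigma(I)+c_1\varphi(I)\le\E|\Delta V(I)|+C\|\Delta R(I)\|+C\,\E(|X(I)|-\lambda)_+.
\end{equation}
\end{lem}

\begin{proof}[Proof of the lower bound in Proposition~\ref{sparse}(iii)]
It is enough to show that $\E N_{\rm end}\ge cD$ for every good grid. At a special cell that is not
branching, Jensen's inequality gives
$\E|\Delta V|\ge|S(\Delta\bar z)|\ge\sigma-\varphi-\|\Delta R\|$. So \eqref{key} holds there too,
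with additive term $2\varphi(I)$. By \eqref{phi}, the sum of the additive terms over all special
cells is negligible.

Process the gates as before, and let
$$M=\sum_{J\ {\rm in\ the\ frontier}}\Delta V(J)+\sum_{I\ {\rm processed}}S(\Delta R(I)).$$
This is a martingale with increments $X(I)$, and $|M|\le2N$. Let $N(I)$ be the value of $N$ just
before $I$ is processed, and put $\lambda(I)=5(N(I)+D)$. Stop just after the first gate with
$|X(I)|>\lambda(I)$, and let $Z=|X(I)|$ for that gate. If there is no such gate, run to the end and
let $Z=0$.

If $Z>0$ then $|M_{\rm stop}|\ge Z-2N(I)\ge Z/2$, and also $Z\ge5D$. Hence
\begin{equation}\label{Z}
\E Z\le2\,\E|M_{\rm stop}|\le2\,\E|M_{\rm end}|\le4\,\E N_{\rm end},\qquad
\Pr(Z>0)\le\E N_{\rm end}/D.
\end{equation}
By Lemma~\ref{clip} and \eqref{eps}, the value of $N$ just after $I$ is at most
$10N(I)+42D+|X(I)|$. This has two consequences. First, $N_{\rm stop}\le N_{\rm end}+10Z$. Second,
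before the stop each active gate multiplies $N+D$ by at most $48$. Thus $\lambda(I)\le500^aD$ at
every gate that is reached, and Lemma~\ref{branch} applies with $\lambda=\lambda(I)$.

Sum \eqref{key} over the special cells that are reached, and take expectations. This is legitimate
because whether a gate is reached depends only on earlier noise. The sum of
$|\Delta V(I)|-\sigma(I)$ telescopes to at most $N_{\rm stop}$. The sum of $\|\Delta R(I)\|$ is at most
$2N_{\rm stop}$, and the sum of $(|X(I)|-\lambda(I))_+$ is at most $Z$. If $Z=0$ then every gate is
reached. So \eqref{phi} and \eqref{Z} give
$$\frac{c_1D}2\Big(1-\frac{\E N_{\rm end}}D\Big)\le C\,\E N_{\rm end}+\mbox{negligible}.$$
For large $C_0$ the last term is at most $c_1D/4$, and $\E N_{\rm end}\ge cD$ follows.
\end{proof}

\begin{rem}
By \eqref{psi}, $(\E|\Psi(f)-\Psi(g)|^2)^{1/2}$ lies between $c\|f-g\|$ and $\Lambda\|f-g\|$. So finite
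subsets of ${\cal P}_{n,d}$, with the $L_1$-metric, also embed into Hilbert space with distortion
depending only on $n$ and $d$.
\end{rem}

\begin{que}
The infimum of the distortions achievable in dimension $O_{n,d}(\ln m)$, for all $n$ and $d$, lies
between $2$ and $\alpha_0$. Is it equal to $2$? Does an analogue of Theorem~\ref{main} hold for
mixtures of $n$ normal distributions, or for histograms in the plane?
\end{que}

\begin{thebibliography}{LMM11}

\bibitem[BC05]{BC05} B.~Brinkman and M.~Charikar. On the impossibility of dimension reduction in
$\ell_1$. \emph{J. ACM} 52, 2005.

\bibitem[BCL94]{BCL94} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness
inequalities for trace norms. \emph{Invent. Math.} 115, 1994.

\bibitem[BG14]{BG14} Y.~Bartal and L.-A.~Gottlieb. Dimension reduction techniques for $\ell_p$,
$1\le p\le2$, with applications. arXiv:1408.1789.

\bibitem[BKL07]{BKL07} B.~Brinkman, A.~Karagiozova and J.~R.~Lee. Vertex cuts, random walks, and
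dimension reduction in series-parallel graphs. \emph{STOC}, 2007.

\bibitem[CNR24]{CNR24} A.~Chang, A.~Naor and K.~Ren. Random zero sets with local growth guarantees.
Preprint, 2024.

\bibitem[CS02]{CS02} M.~Charikar and A.~Sahai. Dimension reduction in the $\ell_1$ norm.
\emph{FOCS}, 2002.

\bibitem[CT80]{CT80} M.~Crandall and L.~Tartar. Some relations between nonexpansive and order
preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.

\bibitem[GK09]{GK09} L.-A.~Gottlieb and R.~Krauthgamer. A nonlinear approach to dimension reduction.
arXiv:0907.5477.

\bibitem[Ind06]{I06} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data
stream computation. \emph{J. ACM} 53, 2006.

\bibitem[JL84]{JL84} W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a
Hilbert space. \emph{Contemp. Math.} 26, 1984.

\bibitem[LMM11]{LMM11} J.~R.~Lee, A.~de Mesmay and M.~Moharrami. Dimension reduction for finite
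trees in $\ell_1$. arXiv:1108.2290.

\bibitem[LN04]{LN04} J.~R.~Lee and A.~Naor. Embedding the diamond graph in $L_p$ and dimension
reduction in $L_1$. \emph{Geom. Funct. Anal.} 14, 2004.

\bibitem[M\v{S}08]{MS08} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}. Approximating $L_1$-distances
between mixture distributions using random projections. arXiv:0804.1170.

\end{thebibliography}

\section{Appendix}

\subsection{Construction of the noise}

\begin{proof}[Proof of Lemma~\ref{noise}]
We first work at one scale. Let $L=bA$, and let $\Pi$ be a Poisson process in $\R^b$ of intensity
$b!/b^b$. Define
$$H(x)=\min_{y\in\Pi,\ y\le x}S(x-y),\qquad H_L(x)=\min_{y\in\Pi}\big(S(x-y)+L\|(y-x)_+\|\big).$$
The sets of $y$ responsible for $H(x)\le t$ and for $H_L(x)\le t$ have volumes $t^b/b!$ and
$(1-1/L)^{-b}t^b/b!$. So $\Pr(H(x)>t)=\exp(-(t/b)^b)$, and $H_L(x)$ has the law of $(1-1/L)H(x)$.
Since $H_L\le H$ and $\E H(x)=b\,\Gamma(1+1/b)\le b$, we obtain
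\begin{equation}\label{HL}
\E|H(x)-H_L(x)|\le1/A.
\end{equation}

Let $[\,\cdot\,]$ denote projection onto $[b-1,b]$, and put $v(x)=\E[H_L(0)]-[H_L(x)]$. The law of $v$
is translation invariant, $\E v(x)=0$, $|v|\le1$, and $v$ is $L$-Lipschitz. The function
$$S(x)-H_L(x)=\max_{y\in\Pi}\big(S(y)-L\|(y-x)_+\|\big)$$
is monotone. Up to a constant, $S+v$ is the median of $S-H_L$, $S-b$ and $S-b+1$. So $S+v$ is monotone.

Let $u=x-x'$. After possibly swapping $x$ and $x'$, we have $\|u_+\|\ge\|u\|/2$. Put
$\mu=\min(\|u_+\|,1)$. The expected number of points of $\Pi$ in
$\{y:\ y\le x,\ y\not\le x',\ S(x-y)\le b-1\}$ is
$$\frac{(b-1)^b-(b-1-\|u_+\|)_+^b}{b^b}\ge\frac{1-\e^{-\mu}}4\ge\frac\mu8.$$
This set is disjoint from $\{y\le x':S(x'-y)\le b\}$, which is free of points with probability
$1/\e$. Hence $[H(x)]$ and $[H(x')]$ differ by $1$ with probability at least $\min(\|u\|,1)/100$.

Let $0<\lambda\le1/4$ and $j=\lfloor1/(2\lambda)\rfloor$, so that $j\ge1/(4\lambda)$. Cut the segment
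from $0$ to $ju$ into $j$ equal parts. Translation invariance, the previous paragraph and
\eqref{HL} give
$$j\,\E(|v(x)-v(x')|-\lambda)_+\ge\E\big(|v(ju)-v(0)|-\tfrac12\big)_+\ge\frac{\min(j\|u\|,1)}{200}-\frac2A.$$
Therefore
\begin{equation}\label{one}
\E(|v(x)-v(x')|-\lambda)_+\ge\min(\|u\|,\lambda)/200-8\lambda/A.
\end{equation}
Taking $\lambda=\min(\|u\|,\frac14)$ and using $A\ge3200$, we also get
\begin{equation}\label{two}
\E|v(x)-v(x')|\ge\min(\|u\|,\tfrac14)/400.
\end{equation}

Now we combine the scales. Let $\beta:[0,\infty)\to[0,1]$ be $2$-Lipschitz, equal to $1$ on $[1,2]$,
and zero outside $(\frac12,4)$. With independent copies $v_i$ of $v$, put
$$U(z,r)=\frac1{36}\sum_{i\in{\mathbb Z}}2^i\beta(r/2^i)\,v_i(z/2^i).$$
At most three terms are nonzero for each $r$, which gives (i). For the other parts assume $r\ge r'$
and $r>0$. Choose $i$ with $r/2^i\in[1,2]$, and let $x=z/2^i$ and $x'=z'/2^i$.

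(ii) Let $\beta_0=\beta(r'/2^i)$ and $\tau=\E|v(x)-\beta_0v(x')|$. Conditioning on $v_i$ gives
$\E|X|\ge2^i\tau/36$. Since $v(x)$ and $v(x')$ have the same law, $\tau\ge(1-\beta_0)\E|v(x')|$. Hence
$\E|v(x)-v(x')|\le2\tau$, and \eqref{two} finishes the proof.

(iii) We have $|X|\ge|U(z,r)-U(z',r)|-\lambda$. Condition on $v_i$ and apply \eqref{one} with
threshold $72\lambda/2^i\le1/4$. This gives
$$\E(|X|-\lambda)_+\ge\frac{2^i}{36}\,\E\Big(|v(x)-v(x')|-\frac{72\lambda}{2^i}\Big)_+
\ge\frac{\|\Delta z\|}{7200}-\frac{16\lambda}A.$$
\end{proof}

\subsection{Splitting off the residual}

\begin{proof}[Proof of Lemma~\ref{clip}]
Let $\pi$ and $\pi'$ be projections onto two boxes. Both $\pi'z$ and $z-\pi'z$ are nondecreasing in
each coordinate, so the map $z\mapsto(\pi'z,z-\pi'z)$ is an isometry. Consequently
\begin{equation}\label{boxes}
\|\pi z-\pi'z'\|+\|(z-\pi z)-(z'-\pi'z')\|\le\|\Delta z\|+2\|\pi z-\pi'z\|.
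\end{equation}
If $\rho=\rho'=0$, the lemma follows by using the boxes $B$ and $B'$.

Next let $\eta=\|\Delta z\|+5\eps$, and suppose that $\rho>0$ and $\eta\le\rho/10$. Each step in $B$ is
within $\eps_i$, in every coordinate $i$, of a step of the second frame in $B'$, and conversely. Also
$\|\Delta w\|\le\|\Delta z\|+\eps$. Let $x=2\rho\e^t$ and $x'=2\rho'\e^t$ with $t\ge0$. Up to
coordinatewise errors $\eps_i$, the set $Y'(x')$ then contains $Y(x'-\eta)$ and is contained in
$Y(x'+\eta)$.

Put $\tau=2\eta/\rho\le1/5$. By \eqref{drho},
$\rho\le x\e^{-\tau}\le x'-\eta\le x'+\eta\le x\e^\tau$. So after moving its endpoints by at most
$\eps_i$ in coordinate $i$, the box $B'(x')$ lies between $B(x\e^{-\tau})$ and $B(x\e^\tau)$. The box
$B(x)$ lies between them too. With $F(t)=\|z-\pi_{2\rho\e^t}z\|$ we get
$$\|\pi_xz-\pi'_{x'}z\|\le\eps+F(t-\tau)-F(t+\tau).$$
On $[-\tau,\infty)$ the function $F$ takes values between $\|z-w\|$ and $\|z-w\|+\rho$. Hence
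$$\int_0^a\big(F(t-\tau)-F(t+\tau)\big)\,{\rm d}t=\int_{-\tau}^\tau F-\int_{a-\tau}^{a+\tau}F\le2\tau\rho=4\eta.$$
Averaging \eqref{boxes} over $t\in[0,a]$ gives the bound $\|\Delta z\|+2\eps+8\eta/a$, which is at most
the claimed one.

In general, join the two inputs, including their frames, by a straight segment. Along it, the map
$(\bar z,R)$ satisfies the claimed Lipschitz bound locally where $\rho>0$, and between any two points
where $\rho=0$. It is continuous at the latter points, because $\|\bar z-w\|\le\rho$. Cutting the
segment at the first and the last zero of $\rho$, if there are any, completes the proof.
\end{proof}

\subsection{Counting the active gates}

\begin{proof}[Proof of Lemma~\ref{count}]
We argue for $f$; the argument for $g$ is the same. Let $I$ be a clean cell of level $\ell>\ell_0$.
Two $(\ell-1)$-close points are less than $|I|$ apart, so the children of $I$ are clean. By induction
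their values are the integrals of $f$. At least one of $I^-\cup I$ and $I\cup I^+$ misses $T$, so $z=p$
or $z=q$. Taking $j=b$ or $j=1$ in \eqref{rho} gives $\rho=0$. Also $z\in B$. Thus the gate is idle
and $V(I)=\int_If$.

For each pair of points of $T$, mark three levels: the first at which they are close, the level
after that, and the first at which they share a cell. Fewer than $2s^2$ levels are marked. Each of
them has at most $s(2\gamma+2)$ cells that are not clean.

Let $\ell>\ell_0$ be unmarked. Two $\ell$-close points are then $(\ell-2)$-close, so they are less than
$\omega_{\ell-1}$ apart. Either they share a cell of level $\ell-1$, or they lie in adjacent cells of
level $\ell-1$ that have different parents. It follows that all non-special cells of levels $\ell$
and $\ell-1$ are clean, and that a special cell $I$ of level $\ell$ has exactly one special child
$I_j$. Moreover, $I^-$ can meet $T$ only if $j=1$, and $I^+$ can meet $T$ only if $j=b$.

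If $j=b$, then $z_i=p_i$ for all $i<b$. The last coordinate of $B$ is unconstrained, so the gate is
idle. Likewise it is idle if $j=1$. If $1<j<b$, then $P$ and $Q$ equal the polynomials $P_*$ and $Q_*$
that represent $f$ just to the left and just to the right of $T\cap I$. In this case $z$ is a step at
$j$, so $\rho\le\kappa_j$ and $\bar z=w$.

In a maximal run of consecutive unmarked levels, the special cells form at most $s$ nested chains.
Along a chain, $T\cap I$, $P_*$ and $Q_*$ do not change. If $\rho>0$ at $I$, then $Q_*-P_*$ changes sign
in the part of $I$ to the right of $I_j$. These parts are disjoint, so this happens at most $d$ times
in the chain.

Say that a cell $J$ is \emph{in range} if
$\int_J\min(P_*,Q_*)\le V(J)\le\int_J\max(P_*,Q_*)$. If a cell of the chain is active and has
$\rho=0$, then its value is $S(w)$, so it is in range. If a cell has $\rho=0$ and its special child is
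in range, then it is idle and in range. Hence any two active cells with $\rho=0$ are separated by a
cell with $\rho>0$, and the chain has at most $2d+1$ active cells.

There are at most $2s^2$ runs. Altogether at most $2s^3(2\gamma+2)+2s^3(2d+1)\le a/2$ gates are
active for $f$.
\end{proof}

\subsection{Branching cells}

\begin{proof}[Proof of Lemma~\ref{branch}]
We write $\preceq$ for an inequality that holds up to a negligible additive term. By \eqref{eps2},
$\eps$ is negligible. Since $\Delta V=S(\Delta\bar z)+X$ and $\E X=0$, we have
\begin{equation}\label{jen}
\E|\Delta V|\ge|S(\Delta\bar z)|,\qquad\E|\Delta V|\ge\tfrac12\E|X|.
\end{equation}
Let $i_1$ and $i_2$ be the indices of the first and last special children. Because the grid is good,
any two special indices differ by at least $A-1$, and
\begin{equation}\label{deep}
i_1\ge A(i_2-i_1+1)/2,\qquad i_2<b.
\end{equation}
Put $r=\max(\rho,\rho')$.

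\medskip\noindent\textbf{Case 1: $r\ge600\lambda$.}
By \eqref{drho} and \eqref{eps}, $|\Delta\rho|\le\lambda$. Lemma~\ref{noise}(iii) gives
$\sigma+\varphi=\|\Delta z\|\preceq C\,\E(|X|-\lambda)_+$.

\medskip
In the remaining cases $r<600\lambda$. Let $j_1$ and $j_2$ be the least and the greatest $j$ such
that some member of $Y(2\rho\e^a)$ or of $Y'(2\rho'\e^a)$ is a step at $j$ in its own frame. For
$i<j_1$ we have $\bar z_i=p_i$ and $\bar z'_i=p'_i$. For $i>j_2$ the same holds with $q$. So
\begin{equation}\label{out}
\sum_{i\notin[j_1,j_2]}|\Delta\bar z_i|\le\eps.
\end{equation}
The steps attaining $j_1$ and $j_2$ are within $4r\e^a+\|\Delta w\|$ of each other. So
\begin{equation}\label{zone}
\sum_{j_1<i<j_2}|p_i-q_i|\le2^{O(a)}D.
\end{equation}

\medskip\noindent\textbf{Case 2: $r<600\lambda$ and $j_2-j_1<\sqrt A$.}
At most one index in $[j_1,j_2]$ is special. For the others,
$|\Delta\bar z_i|\le\gamma D/A+|\Delta R_i|$ by \eqref{small}. Together with \eqref{out}, this shows
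that all but one of the coordinates of $\Delta\bar z$ have total absolute value
$\preceq\|\Delta R\|$. Hence $\|\Delta z\|\preceq|S(\Delta\bar z)|+3\|\Delta R\|$, and \eqref{jen}
gives \eqref{key}.

\medskip\noindent\textbf{Case 3: $r<600\lambda$ and $j_2-j_1\ge\sqrt A$.}
Apply Fact~\ref{poly}(i) to $P-Q$ on $I_{j_1}\cup\dots\cup I_{j_2}$. By \eqref{zone},
$\int_{I_i}|P-Q|$ is negligible for each $i\in[j_1,j_2]$. A special index satisfies $1<i<b$, by
\eqref{deep}. Since $\bar z\in B$ and $\bar z'\in B'$, it therefore has
$|\Delta\bar z_i|\le\int_{I_i}|P-Q|+\eps_i$. Using also \eqref{out} and \eqref{small}, we get
\begin{equation}\label{sig}
\sigma\preceq\|\Delta R\|,\qquad\max_i|\Delta z_i|\preceq\|\Delta R\|.
\end{equation}
So it remains to prove that
\begin{equation}\label{goal}
c\|\Delta z\|\preceq\E|\Delta V|+C\|\Delta R\|.
\end{equation}

Let $j$ and $j'$ attain the minimum in \eqref{rho} for $f$ and for $g$. By symmetry assume $j\le j'$.
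Let $u_i=q_i-p_i$ for $j<i<j'$, and $u_i=0$ otherwise. By \eqref{sig},
$$\eta:=\|\Delta z-u\|\le\rho+\rho'+\eps+|\Delta z_j|+|\Delta z_{j'}|\preceq2r+2\|\Delta R\|.$$
If $j\ge2$, then $\osc(u)\le\kappa_j\le r$.

Suppose that $j=1$. To the left of $i_1$ we have $z_i=p_i$ and $z_i'=p_i'$, and to the right of $i_2$
the same holds with $q$. So the coordinates of $u$ outside $[i_1,i_2]$ contribute at most
$\eta+\eps$ to $\|u\|$. If $j'\le i_1$, the other coordinates vanish. If $j'>i_1$, apply
Fact~\ref{poly}(i) to $Q-P$ on $I_1\cup\dots\cup I_{j'}$. It gives $|u_i|\le\gamma\|u\|/j'$ for all
$i$. By \eqref{deep}, the coordinates in $[i_1,i_2]$ then contribute at most
$2\gamma\|u\|/A\le\|u\|/2$. Either way $\osc(u)\le\|u\|\le2(\eta+\eps)$.

Thus, whatever $j$ is, there is an absolute constant $C_1\ge1$ with
$$\osc(\Delta z)\le\osc(u)+2\eta\preceq C_1(r+\|\Delta R\|).$$
If $r\ge\|\Delta z\|/(2C_1)$, then \eqref{goal} follows from Lemma~\ref{noise}(ii) and \eqref{jen}.
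Otherwise
$$\tfrac12\|\Delta z\|\preceq|S(\Delta z)|+C_1\|\Delta R\|\le|S(\Delta\bar z)|+(C_1+1)\|\Delta R\|,$$
and \eqref{goal} again follows from \eqref{jen}.
\end{proof}

\end{document}
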